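# An asymptotically sharp tuning-free horizon for suboptimal moving horizon estimation with linear observer error dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability condition of Schiller, Wu, and Müller for observer-based suboptimal moving horizon estimation (MHE) requires ever longer horizons as the prior weight decreases. We ask which horizons give robust stability for every positive definite prior weight and every solver that does not increase the cost. We consider unconstrained systems of order $n\ge2$ that are linear and time-invariant up to output injection, with a Luenberger observer of Lyapunov decay rate $\eta$. The worst-case threshold in this class is $(n+O(\ln n))/\nu_\eta$, uniformly in $\eta$. The constant $\nu_\eta$ is explicit, and $1/\nu_\eta\sim4\ln(1+\sqrt2)/\ln(1/\eta)$ as $\eta\to1$. The lower bound holds for every observable single-output plant with a suitable observer and prior weight, even under exact optimization. Outside this class, we give a bilinear system of order two for which no horizon is safe for all weights.

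## I. Introduction

Moving horizon estimation (MHE) reconstructs the state of a system by fitting a model to the last $M$ measurements. The horizon $M$ determines memory and computing time, so it is usually fixed early in a design. The weights and the number of solver iterations are often adjusted later. It is therefore useful to know which horizons remain safe under all such adjustments.

*Related Work.* Optimization over the trajectories of an auxiliary observer goes back to [2], [3]. Schiller, Wu, and Müller [1] showed that such a scheme tolerates any solver that does not increase the cost, provided that

$$2\lambda_{\max}(P_2,P_1)\eta^M+\lambda_{\max}(P_2,W)M\eta^{2M}<1. \tag{1}$$

Here $P_1,P_2,\eta$ describe a Lyapunov function of the observer, and $W$ is the prior weight. Their simulations improve on the observer only for small $W$, and the horizon required by (1) diverges as $W\to0$.

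Other guarantees also depend on the tuning. In [4], the observer is re-initialized over a period that depends on the cost function. In [5], the problem is solved exactly and the weights are tied to a Lyapunov function. The linear scheme in [6] admits every horizon, but prescribes the algorithm and its metric. We know of no published result that determines the horizon needed for all weights at once.

This question leads to the growth of exponential sums outside a window, a subject started by Turán [7]. Endpoint bounds are given in [8]–[10], and extrapolation bounds in [11]. Coalescing roots are classically extremal for a window of exactly $n$ samples [7], and [9], [11] suggest that they are extremal on intervals too. For longer windows, the cited bounds give the order of growth but not the constant in the exponent. We need that constant for every ratio $n/M$, so we derive it below.

*Contribution.* We consider the scheme of [1] for unconstrained systems of order $n\ge2$ that are linear and time-invariant up to output injection, with Luenberger observers. Let $\nu_\eta$ be the constant defined in (5).

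- If $\nu_\eta M\ge n+9\ln n+4$, the scheme is robustly stable for every $W\succ0$ and every admissible solver (Theorem 1). In contrast to (1), this condition involves neither $W$ nor $P_1,P_2$.
- If $\nu_\eta M\le n-2\ln n-4$ or $M<n$, every observable single-output plant has an admissible observer and a prior weight for which the exactly optimized scheme diverges (Theorem 2).

Thus, in this class, the dependence of (1) on the weight can be removed at the price of a horizon linear in $n$, and we determine the slope exactly. Remark 4 shows that the dependence cannot be removed in the full nonlinear class of [1].

*Notation.* We write $\mathbb I_{[a,b]}$ for the integers in $[a,b]$, and $\|x\|_A^2=x^\top Ax$ for $A\succeq0$. The spectral radius is $\rho(A)$, and $\lambda_{\max}(A,B)$ is the largest generalized eigenvalue. Euler's number is $\mathrm e$, while $e$ denotes an estimation error.

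## II. Setup and Preliminaries

The system and the auxiliary observer are

$$x_{t+1}=Ax_t+f(Cx_t,u_t)+w_t,\qquad y_t=Cx_t+v_t, \tag{2}$$

$$z_{t+1}=Az_t+f(y_t,u_t)+L(Cz_t-y_t). \tag{3}$$

The states $x_t,z_t\in\mathbb R^n$, $n\ge2$, and the disturbances $w_t,v_t$ are unconstrained. The number of outputs is arbitrary. The map $f$ is globally Lipschitz in its first argument, uniformly in the known input $u_t$. With $F=A+LC$, we have

$$z_{t+1}-x_{t+1}=F(z_t-x_t)+\tilde w_t, \tag{4}$$

where $\tilde w_t$ does not depend on $z_t$, and $\|\tilde w_t\|$ is at most a constant times $\|w_t\|+\|v_t\|$.

**Definition 1 (RGES).** An estimator is robustly globally exponentially stable if there are $c>0$ and $\lambda\in(0,1)$ such that, for all initial conditions, inputs, disturbances, and $t\ge0$,

$$\|\hat x_t-x_t\|\le c\lambda^t\|\hat x_0-x_0\|+c\sum_{j=1}^t\lambda^{j}(\|w_{t-j}\|+\|v_{t-j}\|).$$

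Our hypothesis on the observer is that of [1].

**Assumption 1 (Observer with rate $\eta$).** For a given $\eta\in(0,1)$, there are a function $V_{\rm o}$ and matrices $P_1,P_2\succ0$ and $Q,R\succeq0$ such that $\|z-x\|_{P_1}^2\le V_{\rm o}(z,x)\le\|z-x\|_{P_2}^2$ and, along (2)–(3),

$$V_{\rm o}(z_{t+1},x_{t+1})\le\eta V_{\rm o}(z_t,x_t)+\|w_t\|_Q^2+\|v_t\|_R^2 .$$

Setting $w=v=0$ shows that Assumption 1 implies $\rho(F)\le\sqrt\eta$. Conversely, if $\rho(F)<\sqrt\eta$, then $F^\top PF\prec\eta P$ for some $P\succ0$. By Young's inequality, Assumption 1 then holds with $V_{\rm o}=\|z-x\|_P^2$.

The threshold is expressed through

$$\Phi(\nu)=2\int_0^\nu\operatorname{arcosh}\frac{3}{\sqrt{1-s^2}}\,ds,\qquad \nu_\eta=\max\{\nu\in(0,1]:\Phi(\nu)\le\ln(1/\eta)\}. \tag{5}$$

The derivative $\Phi'$ is increasing, and $\Phi'(0)=c_0:=4\ln(1+\sqrt2)=3.525\ldots$. We will also use the following bound, which follows by differentiation:

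$$\operatorname{arcosh}u-\operatorname{arcosh}u'\le2\ln(u/u')\qquad\text{for }u\ge u'\ge2/\sqrt3. \tag{6}$$

## III. Suboptimal Moving Horizon Estimation

We recall the scheme of [1]. Let $M\ge1$ and $M_t=\min\{t,M\}$. At time $t$, the decision variable $\hat x_{t-M_t|t}$ initializes the observer (3), which generates $\hat x_{j|t}$ for $j\in\mathbb I_{[t-M_t,t]}$. The cost is

$$J_t(\hat x_{t-M_t|t})=2\|\hat x_{t-M_t|t}-\hat x_{t-M_t}\|_W^2+\sum_{j=1}^{M_t}\eta^j\|C\hat x_{t-j|t}-y_{t-j}\|_G^2, \tag{7}$$

with $W\succ0$ and $G\succeq0$. The positive scalar that multiplies the sum in [1] is absorbed into $G$.

**Definition 2 (Suboptimal estimator).** A suboptimal estimator selects at each time any $\hat x_{t-M_t|t}$ with

$$J_t(\hat x_{t-M_t|t})\le J_t(\hat x_{t-M_t}) \tag{8}$$

and returns $\hat x_t=\hat x_{t|t}$.

Both zero iterations and exact minimization satisfy (8).

**Definition 3 (Tuning-free horizon).** A horizon $M$ is *tuning-free* for a given system and observer if every suboptimal estimator is RGES for all $W\succ0$ and $G\succeq0$. We write $M^*(n,\eta)$ for the least positive integer such that all $M\ge M^*(n,\eta)$ are tuning-free for all pairs (2)–(3) of order $n$ that satisfy Assumption 1.

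## IV. $M$-Step Decrease Independent of the Prior Weight

Instead of $V_{\rm o}$, we measure the error with the Gramian

$$\mathcal O=\sum_{s=0}^{M-1}\eta^{M-s}(CF^s)^\top G\,CF^s .$$

Let $e_t=\hat x_t-x_t$ and $\delta_t=\sum_{j=1}^{M_t}(\|w_{t-j}\|+\|v_{t-j}\|)$.

**Lemma 1.** Let Assumption 1 hold, and suppose that for some $\theta\in[0,1)$,

$$\|F^Me\|_{\mathcal O}\le\theta\|e\|_{\mathcal O}\qquad\text{for all }e\in\mathbb R^n. \tag{9}$$

Then every suboptimal estimator with $W\succ0$ is RGES. Moreover, there is a constant $c_1$, independent of $W$ and of the solver, such that

$$\|e_t\|_{\mathcal O}\le\theta\|e_{t-M}\|_{\mathcal O}+c_1\delta_t\qquad\text{for }t\ge M. \tag{10}$$

*Proof.* Let $t\ge M$, $e=e_{t-M}$, and $e'=\hat x_{t-M|t}-x_{t-M}$. By (4),

$$J_t=2\|e'-e\|_W^2+\|\mathcal Ce'+\varepsilon_t\|^2,\qquad e_t=F^Me'+\varepsilon_t', \tag{11}$$

where $\mathcal C^\top\mathcal C=\mathcal O$. The vectors $\varepsilon_t,\varepsilon'_t$ do not depend on $e'$ or $W$, and their norms are at most $c\delta_t$ for some constant $c$. Hence (8) gives

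$$\|e'\|_{\mathcal O}\le\|e\|_{\mathcal O}+2c\delta_t,\qquad \|e'-e\|_W\le\|e\|_{\mathcal O}+c\delta_t .$$

The first inequality and (9) yield (10).

Choose a norm $\|\cdot\|_*$ in which $F^M$ has operator norm $\theta_*<1$. The second inequality yields

$$\|e_t\|_*\le\theta_*\|e\|_*+c_2(\|e\|_{\mathcal O}+\delta_t),$$

where $c_2$ depends on $W$. Take $\kappa>0$ with $\theta+c_2/\kappa<1$ and set $V(e)=\|e\|_*+\kappa\|e\|_{\mathcal O}$. Then

$$V(e_t)\le\max\{\theta_*,\theta+c_2/\kappa\}\,V(e_{t-M})+c_3\delta_t .$$

For $t<M$, condition (8) and $W\succ0$ give $\|e_t\|\le c_4(\|e_0\|+\delta_t)$ in the same way. Iterating the inequality for $V$ proves RGES. ∎

Let $\mathcal Q_n$ be the set of complex sequences that satisfy a linear recurrence of order $n$ whose characteristic roots lie in the closed unit disk. By the Cayley–Hamilton theorem, each component of $q(t)=G^{1/2}C(F/\sqrt\eta)^te$ lies in $\mathcal Q_n$. Also,

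$$\|e\|_{\mathcal O}^2=\eta^M\sum_{t=0}^{M-1}\|q(t)\|^2,\qquad \|F^Me\|_{\mathcal O}^2=\eta^{2M}\sum_{t=M}^{2M-1}\|q(t)\|^2 . \tag{12}$$

To verify (9), we must therefore compare the energy of such sequences on consecutive windows. Lemma 2 treats one step beyond the window, and Lemma 3 extends this to all later times.

Fix distinct nonzero $\lambda_1,\dots,\lambda_n$ in the closed unit disk. Let $E_m=\operatorname{span}\{\lambda_1^t,\dots,\lambda_m^t\}$ and $\mu_m=|\lambda_1\cdots\lambda_m|$, with $E_0=\{0\}$ and $\mu_0=1$. For $N\ge m$, let $\phi_1,\dots,\phi_m$ be the Gram–Schmidt basis of $E_m$ in $\ell^2(\mathbb I_{[0,N]})$. As elements of $E_m$, these sequences are defined for all $t\ge0$. Put

$$K_{m,N}(t,s)=\sum_{i\le m}\phi_i(t)\overline{\phi_i(s)},\qquad r_{m,N}=1-K_{m,N}(N,N),\qquad r'_{m,N}=1-K_{m,N}(0,0).$$

We use three facts about the Gram determinant of $\lambda_1^t,\dots,\lambda_m^t$:

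- It is positive on every window of at least $m$ consecutive times, by Vandermonde's formula.
- Shifting the window forward by one step multiplies it by $\mu_m^2$.
- Deleting a set $T$ of times from $\mathbb I_{[0,N]}$ multiplies it by $\det(I-[K_{m,N}(t,s)]_{t,s\in T})$, by the matrix determinant lemma.

Taking $T=\{N\}$ and $T=\{0\}$ gives

$$r_{m,N}>0,\qquad r'_{m,N}=\mu_m^2r_{m,N}. \tag{13}$$

Finally, let $H(s)=(1+s)\ln(1+s)+(1-s)\ln(1-s)$ on $[0,1]$.

**Lemma 2.** For $1\le m\le\min\{n,N\}$,

$$-\ln r_{m,N}\le NH(m/N)+\frac{2m}{N}\ln(\mathrm eN).$$

*Proof.* For $j\ge1$ and $i\le\min\{n,j\}$, set

$$\alpha_{i,j}=\frac{|K_{i,j}(0,j)|}{\mu_ir_{i,j}}.$$

On $\mathbb I_{[0,j]}$, the matrix $I-K_{i,j}$ is an orthogonal projector. Together with (13), this gives $\alpha_{i,j}\le1$. For $i<j$, deleting $T=\{0,j\}$ gives $\mu_i^2r_{i,j}^2(1-\alpha_{i,j}^2)=\mu_i^2r_{i,j}r_{i,j-1}$, that is,

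$$r_{i,j-1}=r_{i,j}(1-\alpha_{i,j}^2). \tag{14}$$

Next, let $i<\min\{n,j\}$, and let $\phi=\phi_{i+1}$ be the basis vector for the window $\mathbb I_{[0,j]}$. Then $|\phi(j)|^2=r_{i,j}-r_{i+1,j}$. By (13) and $\mu_{i+1}\le\mu_i$, we also have $|\phi(0)|^2\ge\mu_i^2(r_{i,j}-r_{i+1,j})$. Since $\phi(0)\overline{\phi(j)}=K_{i+1,j}(0,j)-K_{i,j}(0,j)$, the triangle inequality gives

$$r_{i,j}-r_{i+1,j}\le r_{i,j}\alpha_{i,j}+r_{i+1,j}\alpha_{i+1,j}.$$

Combining this with (14), we obtain

$$r_{i,j-1}\le r_{i+1,j}(1+\alpha_{i,j})(1+\alpha_{i+1,j}). \tag{15}$$

We now average (14) and (15) over lattice paths from $(0,0)$ to $(m,N)$. Draw $(\epsilon_1,\dots,\epsilon_N)$ uniformly from the binary strings with $m$ ones, and let $X_j=\epsilon_1+\dots+\epsilon_j$. Define $\psi(1,\alpha)=\ln(1+\alpha)$ and $\psi(0,\alpha)=\frac12\ln(1-\alpha^2)$. Then

$$\ln\frac{r_{X_{j-1},j-1}}{r_{X_j,j}}\le\psi(\epsilon_j,\alpha_{X_{j-1},j})+\psi(\epsilon_j,\alpha_{X_j,j}). \tag{16}$$

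If $\epsilon$ equals one with probability $s$ and $\alpha$ is fixed, then

$$\mathbb E\,\psi(\epsilon,\alpha)=\tfrac{1+s}2\ln(1+\alpha)+\tfrac{1-s}2\ln(1-\alpha)\le\tfrac12H(s),$$

because the maximum is attained at $\alpha=s$.

Given $X_j$, the probability of $\epsilon_j=1$ is $X_j/j$. Given $X_{j-1}$, it is $(m-X_{j-1})/(N-j+1)$, which has the same law as $X_{N-j+1}/(N-j+1)$. We sum (16) over $j$, use $r_{0,0}=1$, and take expectations:

$$-\ln r_{m,N}\le\sum_{j=1}^N\mathbb E\,H(X_j/j).$$

For $m=N$, this proves the claim. Otherwise let $\nu=m/N$. The inequality $\ln u\le u-1$ gives

$$H(s)\le H(\nu)+H'(\nu)(s-\nu)+\frac{2(s-\nu)^2}{1-\nu^2}.$$

Since $X_j$ is hypergeometric, $X_j/j$ has mean $\nu$ and variance at most $\nu(1-\nu)/j$. Hence $\mathbb E\,H(X_j/j)\le H(\nu)+2\nu/j$, and the claim follows from $\sum_{j\le N}1/j\le\ln(\mathrm eN)$. ∎

The next proof uses the rotations known from least-squares ladder filters [12].

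**Lemma 3.** Let $N\ge n$, $\omega\in(0,1)$, and $k=(1+\omega)/(1-\omega)$. Set

$$\ell_m=\ln(r_{m-1,N}/r_{m,N})\ge0,\qquad h(\ell)=\operatorname{arsinh}\big(k\sinh(\ell/2)\big).$$

Then every $q\in E_n$ satisfies

$$\sum_{t\ge N}\omega^{2(t-N)}|q(t)|^2\le\frac{\exp\big(2\sum_{m=1}^nh(\ell_m)\big)}{1-\omega^2}\sum_{t=0}^{N-1}|q(t)|^2 .$$

*Proof.* We omit the index $N$. For fixed $m$, let $\gamma=\sqrt{r_m/r_{m-1}}=\mathrm e^{-\ell_m/2}$ and $\gamma'=\sqrt{r'_m/r'_{m-1}}=|\lambda_m|\gamma\le\gamma$. Define $\xi_m,\xi'_m\in E_m$ by

$$\gamma\xi_m=\phi_m+\frac{\phi_m(N)}{r_{m-1}}K_{m-1}(\cdot,N),\qquad \gamma'\xi'_m=\phi_m+\frac{\phi_m(0)}{r'_{m-1}}K_{m-1}(\cdot,0).$$

Then $\gamma\xi_m(N)=\phi_m(N)/r_{m-1}$. The reproducing property of $K_{m-1}$ therefore shows that $\xi_m$ is orthogonal to $E_{m-1}$ on $\mathbb I_{[0,N-1]}$. Consequently,

$$\sum_{t<N}|\gamma\xi_m(t)|^2=\sum_{t<N}\gamma\xi_m(t)\overline{\phi_m(t)}=1-\frac{|\phi_m(N)|^2}{r_{m-1}}=\gamma^2 .$$

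Thus $\xi_1,\dots,\xi_n$ is the Gram–Schmidt basis on $\mathbb I_{[0,N-1]}$. Likewise, $\xi'_1,\dots,\xi'_n$ is the Gram–Schmidt basis on $\mathbb I_{[1,N]}$. The shift maps each $E_m$ onto itself, so

$$|\xi'_m(t+1)|=|\xi_m(t)|\qquad\text{for all }t. \tag{17}$$

From now on, we restrict sequences to $t\ge N$ and use the norm $\|q\|^2=\sum_{t\ge N}\omega^{2(t-N)}|q(t)|^2$. Let $q^\circ$ be $q$ with its value at $N$ replaced by zero, and let $\mathbf 1_N$ be the unit impulse at $N$. Define

$$b_m=\frac{\mathbf 1_N+K_m(\cdot,N)^\circ}{\sqrt{r_m}},\qquad b'_m=\frac{K_m(\cdot,0)^\circ}{\sqrt{r'_m}},\qquad \sigma=\frac{\phi_m(N)}{\sqrt{r_{m-1}}},\qquad\sigma'=\frac{\phi_m(0)}{\sqrt{r'_{m-1}}}.$$

These definitions give $|\sigma|^2=1-\gamma^2$, $\gamma\xi_m=\phi_m^\circ+\sigma b_{m-1}$, and $\gamma b_m=b_{m-1}+\bar\sigma\phi_m^\circ$. Equivalently,

$$\begin{pmatrix}b_m\\ \phi_m^\circ\end{pmatrix}=\begin{pmatrix}\gamma&\bar\sigma\\-\sigma&\gamma\end{pmatrix}\begin{pmatrix}b_{m-1}\\ \xi_m\end{pmatrix}. \tag{18}$$

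The same relation holds with $(b',\gamma',\sigma',\xi_m'^\circ)$ in place of $(b,\gamma,\sigma,\xi_m)$.

Write $a=\|\xi_m\|$ and $g=\|\phi_m^\circ\|$. By (17), $\|\xi_m'^\circ\|=\omega a$. Both rotation matrices are unitary, so

$$\|b_m\|^2-\|b_{m-1}\|^2=a^2-g^2,\qquad \|b'_m\|^2-\|b'_{m-1}\|^2=\omega^2a^2-g^2 . \tag{19}$$

Hence $S_m=\|b_m\|^2+\|b'_m\|^2/\omega>0$ satisfies $S_0=1$ and

$$S_m-S_{m-1}=(1+\omega)(a^2-g^2/\omega). \tag{20}$$

We claim that $S_m\le\mathrm e^{2h(\ell_m)}S_{m-1}$. If $\gamma=1$, then $a=g$, and the claim follows from (20). For $\gamma<1$, let

$$\Omega_\gamma(a,g)=\frac{(\gamma a-g)(a-\gamma g)}{1-\gamma^2}=\frac14\left[\frac{1+\gamma}{1-\gamma}(a-g)^2-\frac{1-\gamma}{1+\gamma}(a+g)^2\right],$$

which is nondecreasing in $\gamma$. By (18), $\sigma b_{m-1}=\gamma\xi_m-\phi_m^\circ$ and $\sigma b_m=\xi_m-\gamma\phi_m^\circ$. We apply the reverse triangle inequality to these identities and to their primed versions:

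$$\|b_{m-1}\|\|b_m\|\ge\Omega_\gamma(a,g),\qquad \|b'_{m-1}\|\|b'_m\|\ge-\Omega_{\gamma'}(\omega a,g)\ge-\Omega_\gamma(\omega a,g).$$

The Cauchy–Schwarz inequality and (20) now yield

$$\sqrt{S_{m-1}S_m}\ge\Omega_\gamma(a,g)-\frac{\Omega_\gamma(\omega a,g)}{\omega}=\frac{\gamma(1-\omega)}{1-\gamma^2}\Big(a^2-\frac{g^2}\omega\Big)=\frac{S_m-S_{m-1}}{2k\sinh(\ell_m/2)} .$$

This says that $\sinh\big(\frac12\ln(S_m/S_{m-1})\big)\le k\sinh(\ell_m/2)$, which is the claim.

Subtracting the two identities in (19) and summing over $m$ gives

$$(1-\omega^2)\sum_{m=1}^n\|\xi_m\|^2=\|b_n\|^2-\|b'_n\|^2-1\le S_n\le\exp\Big(2\sum_{m=1}^nh(\ell_m)\Big).$$

To finish, expand $q$ in the basis $\xi_1,\dots,\xi_n$ and apply the Cauchy–Schwarz inequality. ∎

**Lemma 4.** For $M\ge n\ge2$, every $q\in\mathcal Q_n$ satisfies

$$\sum_{t=M}^{2M-1}|q(t)|^2\le\mathrm e^{13}n^{30}\,\mathrm e^{M\Phi(n/M)}\sum_{t=0}^{M-1}|q(t)|^2 .$$

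*Proof.* We first show that, for all $N\ge n$,

$$\sum_{t=N}^{2N}|q(t)|^2\le\mathrm e^{13}n^2N^7\,\mathrm e^{N\Phi(n/N)}\sum_{t=0}^{N-1}|q(t)|^2 . \tag{21}$$

With its first $n$ values fixed, each $q(t)$ depends continuously on the roots. We may therefore assume that the roots are distinct and nonzero.

Let $\nu=n/N$, and apply Lemma 3 with $k=\sqrt{8+\nu^2}/\nu$. Then $k\ge3$ and $k\nu\le3$. On $[0,\infty)$, the function $h$ is increasing and concave, with $h(0)=0$ and $h'\le k/2$.

Set $\bar\ell_m=\int_{m-1}^mH'(u/N)\,du$, where $H'(s)=\ln\frac{1+s}{1-s}$. By Lemma 2, all partial sums of $\ell_m-\bar\ell_m-2\ln(\mathrm eN)/N$ are nonpositive. The slopes $h'(\bar\ell_m)$ are nonnegative and nonincreasing in $m$. Concavity and summation by parts thus give

$$\sum_{m=1}^n\big(h(\ell_m)-h(\bar\ell_m)\big)\le\sum_{m=1}^nh'(\bar\ell_m)(\ell_m-\bar\ell_m)\le k\nu\ln(\mathrm eN)\le3\ln(\mathrm eN).$$

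For $m<n$, monotonicity gives $h(\bar\ell_m)\le\int_m^{m+1}h(H'(u/N))\,du$. For $m=n$, we use that $H'$ is convex with $H'(0)=0$:

$$\bar\ell_n\le\nu\int_{n-1}^nH'(u/n)\,du\le\nu\ln(2\mathrm en),\qquad\text{so}\qquad h(\bar\ell_n)\le\tfrac32\ln(2\mathrm en).$$

Note also that $\sinh(H'(s)/2)=s/\sqrt{1-s^2}$ and $(1-\omega^2)^{-1}=(k+1)^2/(4k)\le3N/n$. After multiplication by $\omega^{-2N}$, Lemma 3 therefore bounds the ratio of the two sums in (21) by $24\mathrm e^9n^2N^7\mathrm e^{2N\Psi}$, where

$$\Psi=\ln\frac{k+1}{k-1}+\int_0^\nu\operatorname{arsinh}\frac{ks}{\sqrt{1-s^2}}\,ds . \tag{22}$$

At our value of $k$,

$$\partial_k\Psi=\frac{\sqrt{1+(k^2-1)\nu^2}-3}{k^2-1}=0,\qquad \partial_\nu\Psi=\operatorname{arcosh}\frac3{\sqrt{1-\nu^2}} .$$

Along $k=k(\nu)$, we also have $\Psi\to0$ as $\nu\to0$. Hence $2\Psi=\Phi(\nu)$, by continuity also at $\nu=1$. Since $24<\mathrm e^4$, this proves (21), and with it the lemma for $M\le n^4$.

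For $M>n^4$, let $N=n^2$ and $D=\lfloor M/N\rfloor\ge N$. Then $DN\le M\le D(N+1)$. For $i\in\mathbb I_{[0,D-1]}$, the sequence $t\mapsto q(M-DN+i+Dt)$ lies in $\mathcal Q_n$. Apply (21) to these $D$ sequences and add the results. The left-hand sides cover $\mathbb I_{[M,2M-1]}$, and the right-hand sides use each time in $\mathbb I_{[0,M-1]}$ at most once. Finally, (6) gives

$$N\Phi(n/N)\le n\Phi'(1/n)\le c_0n+\frac{2n}{n^2-1}\le M\Phi(n/M)+\frac43,$$

and $\mathrm e^{4/3}n^{16}\le n^{30}$. ∎

**Theorem 1.** Let (2)–(3) have order $n\ge2$ and satisfy Assumption 1. If

$$\nu_\eta M\ge n+9\ln n+4, \tag{23}$$

then $M$ is tuning-free, and (10) holds with $\theta=1/2$.

*Proof.* Since $\nu_\eta\le1$, we have $M\ge n$. Since $\Phi'\ge c_0>3.5$,

$$M\Phi(n/M)\le M\Phi(\nu_\eta)-c_0(\nu_\eta M-n)\le M\ln(1/\eta)-31\ln n-14 .$$

By (12) and Lemma 4, applied to each component,

$$\|F^Me\|_{\mathcal O}^2\le\frac1{\mathrm en}\|e\|_{\mathcal O}^2\le\frac14\|e\|_{\mathcal O}^2$$

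for every $G\succeq0$. Lemma 1 completes the proof. ∎

## V. Lower Bound on the Horizon Length

We now show that the slope in (23) cannot be reduced, even if the solver is exact. This requires a sequence that is strongly correlated with its own continuation.

We use standard facts on the discrete Chebyshev polynomials $p_0,\dots,p_{M-1}$ [13]. They are orthonormal on $\mathbb I_{[0,M-1]}$, have positive leading coefficients, and have all their zeros in $(0,M-1)$. With $p_{-1}=0$ and $p_0=M^{-1/2}$, they satisfy

$$\Big(t-\frac{M-1}2\Big)p_j=\beta_{j+1}p_{j+1}+\beta_jp_{j-1},\qquad \beta_j^2=\frac{j^2(M^2-j^2)}{4(4j^2-1)} .$$

**Lemma 5.** For $M\ge n\ge2$, the polynomial $q=p_0+p_{n-1}$ satisfies

$$\sum_{t=0}^{M-1}q(t)q(t+M)\ge\frac{\mathrm e^{M\Phi(n/M)/2}}{230\,n^{3/2}}\sum_{t=0}^{M-1}q(t)^2 .$$

*Proof.* The sum on the right equals $2$. By orthogonality, the left-hand side equals

$$2+M^{-1/2}\sum_{t=M}^{2M-1}p_{n-1}(t),$$

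and every term is positive. We keep only the $\lceil M/n\rceil$ largest values of $t$. For these, $s=t-(M-1)/2$ satisfies $s\ge\frac32M(1-1/n)$. Hence, for $1\le j<n$,

$$\frac{s}{2\beta_j}\ge\frac{3\vartheta_j}{\sqrt{1-j^2/M^2}}>\frac2{\sqrt3},\qquad \vartheta_j=\Big(1-\frac1n\Big)\sqrt{1-\frac1{4j^2}} .$$

Set $\tau_j=\operatorname{arcosh}(s/(2\beta_j))$ and $\sigma_j=\beta_j\mathrm e^{\tau_j}=\frac12\big(s+\sqrt{s^2-4\beta_j^2}\big)$. Since $\beta_j$ decreases in $j\ge1$, $\sigma_j$ increases. Also, $\sigma_j=s-\beta_j^2/\sigma_j$.

By the recurrence, $\sqrt M\beta_1\cdots\beta_{n-1}\,p_{n-1}(t)$ is the determinant of the tridiagonal matrix with diagonal entries $s$ and off-diagonal entries $\beta_1,\dots,\beta_{n-2}$. Elimination from the last row produces the pivots $d_{n-1}=s$ and $d_j=s-\beta_j^2/d_{j+1}$. Downward induction gives $d_j\ge\sigma_j$. Together with (6), this yields

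$$\sqrt M\,p_{n-1}(t)\ge\exp\Big(\sum_{j=1}^{n-1}\tau_j\Big)\ge\Big(\prod_{j=1}^{n-1}\vartheta_j^2\Big)\exp\Big(\frac12\sum_{j=1}^{n-1}\Phi'(j/M)\Big).$$

By Wallis' product, $\prod_j\vartheta_j^2\ge2/(\pi\mathrm e^2)$. Moreover, $\Phi'(u/M)\le\ln\frac{36n}{n-u}$ for $0\le u<n$, so

$$\sum_{j=1}^{n-1}\Phi'(j/M)\ge M\Phi\Big(\frac{n-1}M\Big)\ge M\Phi(n/M)-\ln(36\mathrm en).$$

The ratio of the two sums in the lemma is therefore at least $\mathrm e^{M\Phi(n/M)/2}/(6\pi\mathrm e^{5/2}n^{3/2})$, and $6\pi\mathrm e^{5/2}<230$. ∎

**Theorem 2.** Let (2) have order $n\ge2$ and a single output, with $(A,C)$ observable. Let $G>0$ and $\eta\in(0,1)$, and suppose that

$$M<n\qquad\text{or}\qquad\nu_\eta M\le n-2\ln n-4 . \tag{24}$$

Place all eigenvalues of $F$ at a point $\zeta\in(0,\sqrt\eta)$ sufficiently close to $\sqrt\eta$. Then Assumption 1 holds, and there is $\Sigma\succ0$ for which the following two estimators satisfy (8):

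1. exact minimization of (7) with $W=(2\Sigma)^{-1}$;
2. for any $0\prec W\preceq\Sigma^{-1}$, the single gradient step $\hat x_{t-M|t}=\hat x_{t-M}-\frac14\Sigma\nabla J_t(\hat x_{t-M})$ for $t\ge M$, with no iteration for $t<M$.

For both estimators, with $w=v=0$, the error $\|e_{jM}\|$ grows exponentially in $j$ for almost every $e_0$.

*Proof.* We first find a real polynomial $q$ of degree less than $n$ with

$$\eta^{M/2}\sum_{t=0}^{M-1}q(t)q(t+M)>4n\sum_{t=0}^{M-1}q(t)^2>0 . \tag{25}$$

If $M<n$, interpolate $q(0)=1$, $q(t)=0$ for $0<t<M$, and a large value $q(M)$. If $M\ge n$, then (24) gives $\nu_\eta<1$, so $\Phi(\nu_\eta)=\ln(1/\eta)$. It follows that

$$\eta^M\mathrm e^{M\Phi(n/M)}\ge\mathrm e^{c_0(n-\nu_\eta M)}\ge\mathrm e^{14}n^7>920^2n^5,$$

and Lemma 5 gives (25).

The pair $(F,C)$ is observable, and $F$ has characteristic polynomial $(z-\zeta)^n$. Hence there is $\bar e\in\mathbb R^n$ with $CF^t\bar e=\zeta^tq(t)$ for all $t$. For $\zeta$ close to $\sqrt\eta$, (25) implies

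$$\frac{\bar e^\top\mathcal OF^M\bar e}{\bar e^\top\mathcal O\bar e}=\zeta^M\frac{\sum_{t<M}(\zeta^2/\eta)^tq(t)q(t+M)}{\sum_{t<M}(\zeta^2/\eta)^tq(t)^2}>4n .$$

Let $\Sigma_0=\bar e\bar e^\top/(\bar e^\top\mathcal O\bar e)$. The matrix $\Sigma_0\mathcal O$ is idempotent, so $(I+\Sigma_0\mathcal O)^{-1}=I-\frac12\Sigma_0\mathcal O$. Moreover,

$$\operatorname{tr}\big(F^M(I-\tfrac12\Sigma_0\mathcal O)\big)<n\zeta^M-2n<-n .$$

Take $\Sigma=\Sigma_0+\epsilon I$ with a small $\epsilon>0$. By continuity, both

$$T_1=F^M(I+\Sigma\mathcal O)^{-1}\qquad\text{and}\qquad T_2=F^M(I-\tfrac12\Sigma\mathcal O)$$

have trace below $-n$, and hence spectral radius above one. For small $\epsilon$ we also have $\rho(\Sigma\mathcal O)\le2$, that is, $\mathcal O\preceq2\Sigma^{-1}$.

The first estimator satisfies (8) by optimality. For the second, the step $d=-\frac14\Sigma\nabla J_t$ changes the quadratic cost (11) by

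$$d^\top(\mathcal O+2W-4\Sigma^{-1})d\le0 .$$

Without disturbances, (11) gives $e_t=T_1e_{t-M}$ for the first estimator and $e_t=T_2e_{t-M}$ for the second. Thus $e_{jM}=T_i^je_0$, which grows exponentially unless $e_0$ lies in a proper subspace. ∎

**Corollary 1.** For all $n\ge2$ and $\eta\in(0,1)$, the threshold of Definition 3 satisfies $M^*(n,\eta)\ge n$ and

$$n-2\ln n-4<\nu_\eta M^*(n,\eta)\le n+9\ln n+5 .$$

*Proof.* Combine Theorems 1 and 2. Rounding $M$ up to an integer adds at most $\nu_\eta\le1$ to the upper bound. ∎

**Remark 1 (Size of the slope).** For $\nu=1$, the integral in (22) has derivative $1/(1+k)$ in $k$ and vanishes at $k=0$. It therefore equals $\ln(1+k)$, and $k=3$ gives $\Phi(1)=\ln64$. For $\eta\le1/64$, the threshold is thus $n+O(\ln n)$. For $\eta\ge1/64$, convexity of $\Phi$ gives

$$\frac{4\ln(1+\sqrt2)}{\ln(1/\eta)}\le\frac1{\nu_\eta}\le\frac{\ln64}{\ln(1/\eta)},$$

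and the left bound is asymptotically exact as $\eta\to1$.

**Remark 2 (Test for a given observer).** The logarithmic terms make (23) conservative for small $n$. For a given observer and $G$ with $\mathcal O\succ0$, one can instead compute

$$\theta_M^2=\lambda_{\max}\big((F^M)^\top\mathcal OF^M,\mathcal O\big).$$

If $\theta_M<1$, Lemma 1 applies. If $\theta_M>1$, choose $\bar e$ with $\|\bar e\|_{\mathcal O}=1$ and $\|F^M\bar e\|_{\mathcal O}=\theta_M$. Without disturbances, the choice $e'=\theta_M^{-1/2}\|e\|_{\mathcal O}\,\bar e$ satisfies (8) for all small $W$. It multiplies $\|e\|_{\mathcal O}$ by $\theta_M^{1/2}$ in each window. The test is therefore exact, except possibly when $\theta_M=1$.

**Remark 3 (Role of the solver and of the poles).** Let $W=aP$ with $a>0$ and $F^\top PF\preceq\eta P$. Exact minimization then applies $(I+(2aP)^{-1}\mathcal O)^{-1}$ to the prior error, and this map is nonexpansive in $\|\cdot\|_P$. So zero iterations and exact minimization are both stable for every $M$. In the setting of Theorem 2, one gradient step nevertheless diverges for all small $a$. That step is an ordinary gradient step in the coordinates $\Sigma^{-1/2}x$.

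The pole pattern also matters. If $F$ has characteristic polynomial $z^n-\zeta^n$, then $F^n=\zeta^nI$, and $M=n$ is tuning-free by Lemma 1. This observer has the same spectral radius as the one in Theorem 2.

**Remark 4 (No tuning-free horizon for general nonlinear systems).** Let $S$ swap the two coordinates of $\mathbb R^2$, and let $0<\zeta<\sqrt\eta$. Consider

$$x_{t+1}=\zeta\big((1-u_t)I+u_tS\big)x_t+w_t,\qquad y_t=(1,0)\,x_t+v_t,\qquad u_t\in[0,1].$$

A copy of the nominal dynamics is an observer that satisfies the assumptions of [1] with $V_{\rm o}=\|z-x\|^2$.

Given any $M$ and $G>0$, set $u_t=1$ when $M$ divides $t+1$, and $u_t=0$ otherwise. On windows that start at multiples of $M$, the Gramian is a positive multiple of $\operatorname{diag}(1,0)$ and the transition matrix is $\zeta^MS$. With $\bar e=(1,\kappa)^\top$, the trace in the proof of Theorem 2 becomes $-\zeta^M\kappa/2$, which is below $-2$ for large $\kappa$. Hence, for every horizon, exact minimization diverges for some $W\succ0$ and some input.

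## VI. Numerical Example

Consider the double integrator

$$A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad C=(1,0),$$

with $G>0$ and the rate $\eta=0.955$ used in [1]. For a quadratic $V_{\rm o}$ and $W=10^{-3}P$, condition (1) requires $M\ge128$, and smaller weights require more.

Place both observer poles at $\zeta$, fix $M\ge2$, and let $\zeta\uparrow\sqrt\eta$. In the limit, the $\mathcal O$-orthonormal basis corresponding to $p_0,p_1$ represents $F^M$ as

$$B=\eta^{M/2}\begin{pmatrix}1&2b\\0&1\end{pmatrix},\qquad b=\frac{\sqrt3\,M}{\sqrt{M^2-1}} .$$

Hence $\theta_M=\eta^{M/2}(b+\sqrt{1+b^2})$. This decreases in $M$, with $\theta_{57}\approx1.005$ and $\theta_{58}\approx0.982$.

In the same basis, exact minimization has the error map $B(I+(2W)^{-1})^{-1}$. The second factor can approximate the orthogonal projector onto $(1,1)^\top$. The spectral radius then approaches $\eta^{M/2}(1+b)$, which exceeds one for $M\le43$.

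For each fixed $M$ and all $\zeta$ sufficiently close to $\sqrt\eta$, these formulas give the following picture. The case $M=1$ follows from Theorem 2.

| Horizon | Outcome |
|---|---|
| $1\le M\le43$ | Exact minimization diverges for some $W\succ0$. |
| $44\le M\le57$ | Some suboptimal estimator diverges for all small $W$. |
| $M\ge58$ | Every suboptimal estimator is RGES for every $W\succ0$. |

At the same rate and for large $n$, Corollary 1 gives a worst-case requirement of $1/\nu_\eta\approx76.6$ samples per state.

## VII. Conclusion

For unconstrained systems that are linear and time-invariant up to output injection, with Luenberger observers, the horizon condition of [1] can be replaced by one that depends only on the order $n$ and the rate $\eta$. The worst-case threshold is $(n+O(\ln n))/\nu_\eta$, and exact optimization does not reduce its leading term. For general nonlinear systems, no weight-independent horizon condition exists. We have not determined the exact size of the lower-order term.
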